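# The number of coexisting phases in Ginzburg-Landau problems on the Gibbs simplex

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 35J88, 49Q20.

*Key words and phrases.* Gibbs simplex, Ginzburg-Landau energy, obstacle potential, active sets, Harnack inequality, Morse index.

**Abstract.** The Ginzburg-Landau energy with obstacle potential is considered on the Gibbs simplex with $n$ phases. The number of phases present within one interface width of a point is estimated with constants that do not depend on $n$. For stationary points without a data term, and away from the boundary, this number is comparable both to the reciprocal of the largest phase fraction and to one plus a local Morse index. For local minimizers, it is therefore bounded in terms of the space dimension alone. The upper bounds persist under bounded nonnegative data if the number of classes with data nearby is added. For energy minimizers in dimensions $d=2,3$, with bounded data and small interface width, the interior bound $d+1$ is obtained. It is attained for suitable Dirichlet data.

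## 1 Introduction

Phase-field models for grain growth, classification and inpainting assign to each point of a domain $\Omega\subset\mathbb R^d$ a vector in the Gibbs simplex $G:=\{u\in\mathbb R^n \mid u_i\ge0,\ \sum_i u_i=1\}$. Adam, Hintermüller and Surowiec [1] treat problems of the form

$$\min\Big\{J(u)+\zeta\int_\Omega \varepsilon|\nabla u|^2+\frac1\varepsilon W(u)\,dx \ \text{ over } u\in H^1(\Omega;G)\Big\},\tag{P}$$

where $J$ is a data term and $W(u):=\sum_i u_i(1-u_i)=1-|u|^2$. They use a projected gradient method built on the $H^1$-projection onto the constraint set. Its fixed points are the stationary points of (P).

An active set solver for this projection has one unknown for each node and each phase whose constraint $u_i\ge0$ is inactive there. This suggests a question: *how many components of a solution of (P) can be positive at the same point?*

For arbitrary stationary points the answer is $n$, since the uniform mixture is stationary when $J=0$. Even for minimizers, the constraint does not prevent a crowd of very small phases from gathering at a junction. Large-scale codes nevertheless store only a short list of phases per grid point, a practice supported by experiment [9, 18].

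We prove three results, all with constants independent of $n$. Let $K$ be the number of phases present within distance $\varepsilon$ of a point that is many interface widths away from $\partial\Omega$.

1. If $J=0$, then at every stationary point $K$ is comparable to $1/\max_i u_i$. In particular, no phase exceeds $C(d)/K$ near the point.
2. If $J=0$, then $K$ is also comparable to one plus the Morse index in a ball of radius $C(d)\varepsilon$. Hence $K\le C(d)$ for all local minimizers.
3. For energy minimizers with bounded nonnegative data and small $\varepsilon$, we have $K\le3$ if $d=2$ and $K\le4$ if $d=3$. Both values occur under suitable Dirichlet conditions.

The upper bounds in the first two results extend to bounded nonnegative data, with an additional term that counts the classes having data nearby.

The mechanism is that the phases interact only through the number of phases present. The sum of many small phases then behaves like a strictly subharmonic function. On a large ball, such a function cannot coexist with a phase of definite size.

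The closest earlier results concern sharp interfaces. Minimizing partitions are locally finite [14], chambers of small volume can be eliminated [12], and the singularities for $d\le3$ are classified [3, 17]. For diffuse interfaces with a fixed number of wells, we mention Γ-convergence [4], density estimates [8], planar minimizers with a triple junction [2, 15], and limits of non-minimizing solutions [5, 10]. Active set methods for systems with obstacle potential are analyzed in [6], and a related system with a fixed number of membranes in [16]. We know of no earlier bound independent of $n$ at positive interface width, and of no counterpart to the first two results. The proof of the third adapts ideas from [8, 11, 12, 14].

Section 2 derives the first-order system. The three results are proved in Sections 3, 4 and 5, and Section 6 applies them to the two examples in [1].

## 2 The First-Order System

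Throughout, $d\ge2$. After a change of scale, carried out in Section 6, the functional takes the form

$$F(u,U):=\int_U|\nabla u|^2+W(u)-2g\cdot u\,dx .$$

Our standing assumption on the measurable data $g$ is that $g_i\ge0$ and $\sum_i g_i\le\Lambda$. We let $L$ be a set of indices such that $g_i=0$ for $i\notin L$ on the ball under consideration, and put $\ell:=\#L$. Unless stated otherwise, the positive constants $c,C$ depend only on $d$ and $\Lambda$. No constant depends on $n$.

A map $u\in H^1(U;G)$ is *stationary* in $U$ if

$$\int_U\nabla u:\nabla(y-u)-(u+g)\cdot(y-u)\,dx\ge0$$

for all $y\in H^1(U;G)$ such that $y-u$ has compact support. It is a *minimizer* in $U$ if $F(u,U)\le F(y,U)$ for all such $y$. We write

$$\chi_i:=\mathbb 1_{\{u_i>0\}},\qquad N:=\sum_i\chi_i,\qquad K(U):=\#\{i\mid u_i\not\equiv0\text{ in }U\}.$$

**Lemma 2.1.** *A stationary map belongs to $W^{2,p}_{\rm loc}$ for all $p<\infty$ and satisfies, almost everywhere,*

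$$\Delta u_i+u_i=\chi_i(\mu-g_i),\qquad \mu:=\frac{1+\sum_j\chi_jg_j}{N}\in\Big[\frac1N,\frac{1+\Lambda}N\Big].\tag{1}$$

*Proof.* For a cutoff function $0\le\eta\le1$ and a small shift $h$, the map

$$u+\tfrac12\eta^2\,(u(\cdot+h)-u)+\tfrac12\eta^2(\cdot-h)\,(u(\cdot-h)-u)$$

takes values in $G$. Testing with it gives the usual difference quotient estimate, so $u\in H^2_{\rm loc}$.

Put $r:=-\Delta u-u-g$ and $\mu:=-r\cdot u$. Testing with $u+\eta(e_j-u)$ yields $r_j+\mu\ge0$. Since $\sum_ju_j(r_j+\mu)=0$, equality holds where $u_j>0$. Moreover, $\Delta u_j=0$ a.e. on $\{u_j=0\}$. This proves the equation, and summation over $i$ gives the formula for $\mu$. The right-hand side is bounded, which implies the stated regularity. □

If $g=0$, then (1) conversely implies stationarity. In general, (1) shows that $\Delta u_i+u_i\ge\chi_i/N$ for $i\notin L$.

We use two standard facts. If $z\ge0$ and $\Delta z+z\ge0$ in $B_\delta(x)$, where $\delta\le1$, then

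$$z(x)\le C\delta^{-d}\int_{B_\delta(x)}z .\tag{2}$$

For scalar or vector-valued $\xi$, let $Q(\xi):=\int|\nabla\xi|^2-|\xi|^2$. If $\eta$ is Lipschitz with compact support, integration by parts gives

$$Q(\eta z)=\int z^2|\nabla\eta|^2-\eta^2z(\Delta z+z).\tag{3}$$

## 3 A Harnack Inequality between the Phases

We first show that if $k$ phases carry almost all of the mass, then only $O(k)$ phases are present. It is essential that the threshold does not depend on $k$. The proof is an iteration of De Giorgi type in which the set of retained phases grows at each step.

**Lemma 3.1.** *There is $\eta_0=\eta_0(d)>0$ with the following property. Let $u$ be stationary in $B_3$, and let $I\supset L$ have $k\ge1$ elements. If $\sum_{i\notin I}\int_{B_3}u_i\le\eta_0$, then $K(B_1)\le2k$.*

*Proof.* Set $r_j:=1+2^{1-j}$ and $I_0:=I$. Given $I_j$, define

$$m_i:=\int_{B_{r_j}}u_i,\qquad T_j:=\sum_{i\notin I_j}m_i,\qquad I_{j+1}:=I_j\cup\{i\mid m_i>\sqrt{T_j}/k\}.$$

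Then $\#I_{j+1}\le\#I_j+k\sqrt{T_j}$.

Suppose that $\#I_j\le2k$ and $T_j\le1$, and let $B'$ be the ball of radius $(r_j+r_{j+1})/2$. Testing (1) with a cutoff function gives

$$\int_{B'}\frac{\chi_i}N\le C4^jm_i\qquad(i\notin I_j).$$

Where $N\ge4k$, we have $\sum_{i\notin I_j}\chi_i/N\ge1/2$. Summation therefore shows that $|B'\cap\{N\ge4k\}|\le C4^jT_j$. For $i\notin I_{j+1}$, it follows that

$$|B'\cap\{u_i>0\}|\le|B'\cap\{N\ge4k\}|+4k\int_{B'}\frac{\chi_i}N\le C4^j(T_j+km_i)\le C4^j\sqrt{T_j}.$$

By (2), $u_i\le C2^{dj}m_i$ on $B_{r_{j+1}}$. Multiplying the last two bounds and summing over $i\notin I_{j+1}$, we obtain

$$T_{j+1}\le C2^{(d+2)j}T_j^{3/2}.$$

For small $\eta_0$, induction gives $T_j\le\eta_02^{-2(d+2)j}$ and $\#I_j\le k(1+2\sqrt{\eta_0})\le2k$ for all $j$. Every phase outside $\bigcup_jI_j$ vanishes on $B_1$. □

Let $r_*>1$ be the radius of the ball whose first Dirichlet eigenvalue equals one, and set $R_*:=2r_*+4$. The next lemma will be applied to a sum of small phases.

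**Lemma 3.2.** *For every $\eta>0$ there is $\tau=\tau(\eta,d,\Lambda)>0$ with the following property. If*

$$0\le v\le1,\qquad|\Delta v|\le1+\Lambda,\qquad v\,(1-v-\Delta v)\le\tau\qquad\text{a.e. in }B_{R_*},$$

*then $v\le\eta$ on $B_3$ or $v\ge1/2$ on $B_{2r_*}$.*

*Proof.* Otherwise, take counterexamples with $\tau\to0$. A subsequence converges locally uniformly, and its Laplacians converge weakly-$*$. The limit $v$ is positive at some $x_0\in\overline B_3$, and $w:=1-v$ is nonnegative and not identically zero. Furthermore,

$$\Delta w+w\le0\quad\text{on }\{w<1\},\qquad\Delta w=0\quad\text{a.e. on }\{w=1\}.$$

Thus $w$ is superharmonic, and hence positive in $B_{R_*}$.

Let $\phi$ be the first eigenfunction of $B:=B_{r_*}(x_0)$, normalized by $\phi(x_0)=\max\phi=1$. The quotient $w/\phi$ attains its minimum $a$ inside $B$, and $a\le w(x_0)<1$. Near any zero of $z:=w-a\phi\ge0$ in $B$ we have $w<1$, so $\Delta z\le-z\le0$. The strong maximum principle gives $z\equiv0$ in $B$. Then $w=0$ on $\partial B$, a contradiction. □

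We now set

$$m(x):=\max_i\int_{B_1(x)}u_i,\qquad\omega(x):=\ell+\frac1{m(x)},\qquad R_0:=R_*+2 .$$

**Theorem 3.3.** *Under the standing assumption, every stationary map in $B_{R_0}$ has the following properties:*

1. $|B_1|/m(0)\le K(B_1)\le C\omega(0)$.
2. $C^{-1}\omega(0)\le\omega(x)\le C\omega(0)$ *for $|x|\le1$.*
3. *If $g=0$, then $C^{-1}\le N(x)\max_iu_i(y)\le C$ for all $x,y\in B_1$.*

*Proof.* The lower bound in 1. follows from $\sum_iu_i=1$. For the upper bound, write $\omega:=\omega(0)$ and put $s_i:=\sup_{B_{R_*}}u_i$ for $i\notin L$. By (2), $\sum_{i\notin L}s_i\le C$. Consequently,

$$\sum_{\lambda\in2^{\mathbb Z}}\lambda\,\#\{i\notin L\mid s_i>\lambda\}\le2\sum_{i\notin L}s_i\le C.\tag{4}$$

Let $\tau$ be given by Lemma 3.2 for $\eta:=\min\{1/2,\eta_0/|B_3|\}$, and let $c_1\le\tau/2$ be a small constant, fixed below. In (4), only a bounded number of terms exceed $\tau/2$. Since $\ell\le\omega$, we can therefore choose $\lambda\in[c_2/\omega,c_1/\omega]$, with $c_2$ depending only on $c_1,d,\Lambda$, such that

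$$I:=L\cup\{i\notin L\mid s_i>\lambda\}\quad\text{satisfies}\quad\lambda\,\#I\le\tau .$$

Let $v:=\sum_{i\notin I}u_i$. Each term is at most $\lambda$ on $B_{R_*}$, so $N\ge v/\lambda$ there. Summing (1) over $i\notin I$ gives

$$1-\frac{\#I}N\le\Delta v+v\le1+\Lambda .$$

Hence $v(1-v-\Delta v)\le v\,\#I/N\le\lambda\,\#I\le\tau$, and Lemma 3.2 applies.

Suppose that $v\ge1/2$ on $B_{2r_*}$. Then $\mu\le2(1+\Lambda)\lambda$ on this ball. Let $\psi$ be the square of its first eigenfunction, extended by zero. The eigenvalue is $1/4$, so $\psi\in C^{1,1}$ and $\Delta\psi+\psi\ge\psi/2$. Since $g\ge0$, we obtain for *every* index $i$

$$\frac12\int u_i\psi\le\int(\Delta u_i+u_i)\psi\le\int\mu\psi\le C\lambda .$$

This implies $m(0)\le C\lambda\le Cc_1m(0)$, which is impossible for small $c_1$.

Therefore $v\le\eta$ on $B_3$, and in particular $I\neq\emptyset$. Lemma 3.1 gives $K(B_1)\le2\#I\le2\tau/\lambda\le C\omega$. This proves 1.

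The argument used only the ball $B_{R_*+1}$, so 1. also holds with center $x$ if $|x|\le1$. The set $B_1\cap B_1(x)$ has measure at least $c$, and at most $K(B_1)$ phases are present in it. Thus $1/m(x)\le CK(B_1)\le C\omega(0)$. Exchanging the two centers proves 2.

If $g=0$, take $\ell=0$. Then (2), 2. and 1. yield

$$1/K(B_1)\le1/N(y)\le\max_iu_i(y)\le Cm(y)\le C/K(B_1)$$

for all $y\in B_1$, and 3. follows. □

**Remark 3.4** (Role of the assumptions). The radius $R_0$ cannot be taken small. For $g=0$, the map

$$u_1=\tfrac1n+\big(1-\tfrac1n\big)\cos x_1,\qquad u_i=\tfrac1n(1-\cos x_1)\quad(i\ge2)$$

is stationary in $B_{\pi/2}$. It has $N=n$ almost everywhere, although $u_1(0)=1$.

The term $\ell$ is needed when $\Lambda>1$. If $g=\Lambda e_i$ on a set of positive measure, then phase $i$ is present there. Otherwise we would have $r_i+\mu=-\Lambda+1/N<0$ in the proof of Lemma 2.1.

## 4 Second-Order Analysis

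A *variation* of $u$ in $U$ is a compactly supported Lipschitz map $\xi:U\to\mathbb R^n$ such that $\sum_i\xi_i=0$ and $|\xi_i|\le Mu_i$ for some $M$. For small $t$ of either sign, $u+t\xi$ takes values in $G$. If $u$ is stationary, then

$$F(u+t\xi,U)=F(u,U)+t^2Q(\xi).$$

The Morse index $\operatorname{ind}(u,U)$ is the largest dimension of a space of variations on which $Q$ is negative definite. It vanishes for every local minimizer in the $H^1$-topology.

**Theorem 4.1.** *Under the standing assumption, there is $R_1=R_1(d,\Lambda)$ such that every stationary map in $B_{2R_1}$ satisfies*

$$K(B_1)\le C\big(1+\ell+\operatorname{ind}(u,B_{R_1})\big),\qquad\operatorname{ind}(u,B_{R_1})\le C\big(\ell+K(B_1)\big).$$

*Proof.* Let $R_1:=R+2+R_0$, where the integer $R$ is fixed below, and write $\omega:=\omega(0)$. Iterating Theorem 3.3 gives

$$C_R^{-1}\omega\le\omega(x)\le C_R\,\omega\quad\text{on }B_{R_1},\qquad K(B_{R_1})\le C_R\,\omega .$$

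A variation has at most $K(B_{R_1})$ nonzero components. Each contributes to the index at most the number of Dirichlet eigenvalues of $B_{R_1}$ below one. As $\omega\le C(\ell+K(B_1))$, this proves the second inequality.

For the first, we may assume that $\omega/(1+\ell)$ exceeds a large constant depending on $R$, since otherwise Theorem 3.3 gives the claim. Then $\ell m(x)$ is as small as we wish on $B_{R+2}$, and in particular $m(x)\le2/\omega(x)$. By (2) and Theorem 3.3,

$$u_i(x)\le\frac C{\omega(x)}\le\frac{C_0}{N(x)}\le C_0\,\mu(x)\qquad(i\notin L,\ x\in B_{R+1}),\tag{5}$$

where $C_0$ does not depend on $R$.

The function $v:=\sum_{i\notin L}u_i$ has bounded Laplacian, and hence bounded gradient on $B_{R+2}$. Since $\int_{B_1(x)}(1-v)\le\ell m(x)$ is small, $v\ge1/2$ on $B_{R+1}$. By (5), $N\ge\omega/C_R$ there. Now (1) and the interior gradient estimate give

$$u_i+|\nabla u_i|\le C_R/\omega\quad\text{in }B_R\qquad(i\notin L).\tag{6}$$

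We next find many phases that are individually unstable. Let $A_i(r):=\int_{B_r}u_i^2$ and $q:=1+1/(2C_0)$. Call $i\notin L$ *growing* if $A_i(r+1)>qA_i(r)$ for $r=1,\dots,R-1$. For such an index, (2) and the Cauchy-Schwarz inequality yield

$$q^{R-1}\Big(\int_{B_1}u_i\Big)^2\le CA_i(R)\le C\Big(\int_{B_{R+1}}u_i\Big)^2 .$$

The growing phases thus have total mass at most $CR^dq^{-(R-1)/2}$ in $B_1$. Fix $R$ so that this is less than $|B_1|/8$. From now on, constants may depend on $R$.

The phases in $L$ have mass at most $\ell m(0)\le|B_1|/8$ in $B_1$. Since $K(B_1)\le C\omega$, the same bound holds for the total mass of all phases with $\int_{B_1}u_i\le c/\omega$, provided $c$ is small. Let $\mathcal U$ be the set of indices that belong to none of these three groups. They carry more than half of the mass, and each carries at most $2/\omega$. Hence $c\omega\le\#\mathcal U\le C\omega$.

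For $i\in\mathcal U$, choose $r\in\{1,\dots,R-1\}$ with $A_i(r+1)\le qA_i(r)$. Let $\eta_i$ be the radial cutoff that decreases linearly from one to zero on $B_{r+1}\setminus B_r$. By (1), (3) and (5),

$$Q(\eta_iu_i)\le A_i(r+1)-A_i(r)-\frac{A_i(r)}{C_0}\le-\frac{A_i(1)}{2C_0}\le-\frac c{\omega^2}.\tag{7}$$

It remains to restore the constraint $\sum_i\xi_i=0$. For $a\in\mathbb R^{\mathcal U}$, put $z_i:=a_i\eta_iu_i$ if $i\in\mathcal U$ and $z_i:=0$ otherwise. Let $\sigma:=\sum_iz_i$, and put $y_i:=\sigma u_i/v$ if $i\notin L$ and $y_i:=0$ otherwise. Then $\xi:=z-y$ is a variation that depends linearly on $a$. By (6), (7) and $K(B_R)\le C\omega$,

$$Q(z)\le-\frac{c|a|^2}{\omega^2},\qquad\|z\|_{H^1}^2\le\frac{C|a|^2}{\omega^2},\qquad\|y\|_{H^1}^2\le\frac C\omega\|\sigma\|_{H^1}^2 .$$

The quadratic form $a\mapsto\|\sigma\|^2_{H^1}$ has trace $\sum_{i\in\mathcal U}\|\eta_iu_i\|_{H^1}^2\le C/\omega$. For any $\delta\in(0,1)$, it is therefore bounded by $\delta|a|^2/\omega$ on a subspace of codimension at most $C/\delta$. On this subspace,

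$$Q(\xi)\le Q(z)+2\|z\|_{H^1}\|y\|_{H^1}+\|y\|_{H^1}^2\le(-c+C\sqrt\delta)\,|a|^2/\omega^2 .$$

Fixing $\delta$ small, we obtain $\operatorname{ind}(u,B_{R_1})\ge c\omega-C$. Since $K(B_1)\le C\omega$, the proof is complete. □

## 5 Energy Minimizers

In this section $\Lambda\le1$, and the set $L$ plays no role. We write $|\cdot|_1$ for the $\ell^1$-norm and put

$$\Theta(t):=\int_0^t2\sqrt{s(1-s)}\,ds,\qquad\text{so that}\quad\Theta(1)=\frac\pi4,\quad|\nabla\Theta(v)|\le|\nabla v|^2+v(1-v).$$

### 5.1 A Density Estimate

The following lemma combines the reassignment of small chambers [12] with the iteration of Caffarelli and Córdoba [8].

**Lemma 5.1.** *For each $k\ge1$ there is $c_k=c_k(d)>0$ with the following property. Let $u$ be a minimizer in $B_r$, where $r\ge4$ and $|g|_1\le c_k/r$. Let $\#I=k$ and $v:=\sum_{i\notin I}u_i$. If $v(0)>0$, then $\int_{B_r}v\ge c_kr^d$.*

*Proof.* Constants may depend on $k$. Let $\delta:=\operatorname{ess\,sup}|g|_1$, $s:=\sum_{i\in I}\chi_i$ and $t:=N-s$. By (1), $\Delta u+u$ differs from $(\chi_i/N)_i$ by at most $2\delta$ in the $\ell^1$-norm. In particular, $|\Delta v+v-t/N|\le2\delta$, and $\nabla v$ is bounded in $B_{r-1}$.

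On $\{v>0\}$ we have $t/N\ge1/(k+1)$. If $\delta$ is small and $v\le1/(4(k+1))$ on $B_1$, then $\Delta v\ge1/(2(k+1))$ on $B_1\cap\{v>0\}$. Apply the maximum principle on this set to $v-|x|^2/(4d(k+1))$. In either case we find $\sup_{B_1}v\ge1/(4d(k+1))$. Hence $V(\varrho):=\int_{B_\varrho}v$ satisfies $V(2)\ge c$.

For $2\le\varrho\le r-2$, let $\eta$ decrease linearly from one to zero on $B_{\varrho+1}\setminus B_\varrho$, and set

$$X:=V(\varrho+1)-V(\varrho)+\delta V(\varrho).$$

For $j\in I$, let $\xi:=\eta\,(ve_j-\sum_{i\notin I}u_ie_i)$. The map $u+\xi$ takes values in $G$. By minimality and (3),

$$0\le Q(\xi)-2\int(\Delta u+u+g)\cdot\xi\le\int_{B_\varrho}\frac vN\big(2(1-\chi_j)-(t+1)\big)+CX .$$

Averaging over $j\in I$ turns the bracket into $-(t-1)-2s/k$. On $\{v>0\}$ we have $t\ge1$, so this is at most $-(N-1)/k$. Therefore $\int_{B_\varrho}v(1-1/N)\le CX$.

Testing the equation for $v$ with $\eta^2v$ now gives

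$$\int\eta^2\big(|\nabla v|^2+v(1-v)\big)\le\int_{B_\varrho}v\Big(1-\frac tN\Big)+CX\le CX .$$

The Sobolev inequality for $\eta^2\Theta(v)$ bounds $|B_\varrho\cap\{v\ge1/2\}|$ by $CX^{d/(d-1)}$. Where $v<1/2$, we have $v\le2v(1-v)$. Thus

$$V(\varrho)\le C\big(X^{d/(d-1)}+X\big).$$

Since $V(\varrho)\ge c$, it follows that $X\ge cV(\varrho)^{1-1/d}$. The term $\delta V(\varrho)\le C\delta rV(\varrho)^{1-1/d}$ can be absorbed if $\delta r$ is small. We conclude that $V(\varrho+1)^{1/d}\ge V(\varrho)^{1/d}+c$, and summation over $\varrho$ proves the lemma. □

### 5.2 Passage to Sharp Interfaces

A *partition* $E=(E_i)$ is a finite or countable decomposition of $\mathbb R^d$, up to null sets, into chambers of positive measure, such that

$$\mathcal P(E,U):=\frac\pi4\sum_i\operatorname{Per}(E_i,U)$$

is finite for bounded $U$. We identify $E$ with its vector of indicator functions. It is *minimizing* if no compactly supported modification using the same labels decreases $\mathcal P$.

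Write $e_\varepsilon(u):=\varepsilon|\nabla u|^2+W(u)/\varepsilon$. We use two known results.

- **(A)** Every finite partition $E$ of a ball $B$ is the $L^1$-limit of maps $\tilde u_\varepsilon\in H^1(B;G)$ with $\int_Be_\varepsilon(\tilde u_\varepsilon)\to\mathcal P(E,B)$. This is the upper bound in the Γ-convergence theorem of [4]. One approximates by polyhedral partitions [7] and inserts the profile $(1\pm\sin(s/\varepsilon))/2$, of energy $\pi/2$, at the interfaces.
- **(B)** For $d=2,3$, a minimizing partition into finitely many cones with vertex $0$ has at most $d+1$ chambers. See [13, Ch. 30] for $d=2$ and [3, 17] for $d=3$.

Consider minimizers $u^p$ in $B_{R_p}$, each with its own number of phases and with $|g^p|_1\le1/R_p$. Let $\rho_p\to\infty$ and $R_p/\rho_p\to\infty$. We denote by $\mathcal M$ the set of partitions obtained, after relabeling, as limits of such sequences $u^p(\rho_p\,\cdot)$ in $L^1_{\rm loc}(\mathbb R^d;\ell^1)$.

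Lemma 5.1 has the following consequence for these limits.

- **(E)** Suppose that $k$ chambers of the limit cover $B_r(x)$ up to a set of measure less than $c_k(r/2)^d$. Then, for large $p$, all other components of $u^p(\rho_p\,\cdot)$ vanish on $B_{r/2}(x)$. In particular, the limit has at most $k$ chambers there.

**Lemma 5.2.** *The following statements hold:*

1. *Every sequence as above has a subsequence that converges, after relabeling, to a partition.*
2. *Every $E\in\mathcal M$ is minimizing.*
3. *For $E\in\mathcal M$ and $x\in\mathbb R^d$, some sequence $(E-x)/r_q$ with $r_q\downarrow0$ converges, after relabeling, to a cone in $\mathcal M$ with finitely many chambers.*

*Proof.* Testing (1) with $\eta^2u$ shows that $\int|\nabla u^p|^2\le C$ on interior unit balls. Compare $u^p$ with the map that equals $e_1$ in $B_r$ and interpolates linearly to $u^p$ in a shell of width one. This gives $\int_{B_r}e_1(u^p)\le Cr^{d-1}$ for $1\le r\le R_p-2$.

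Now write $u:=u^p(\rho_p\,\cdot)$ and $\varepsilon:=1/\rho_p$. For fixed $r$ and large $p$,

$$\sum_i\int_{B_r}|\nabla\Theta(u_i)|\le\int_{B_r}e_\varepsilon(u)\le Cr^{d-1}.\tag{8}$$

By the Sobolev inequality, the numbers $a_i:=\|\Theta(u_i)\|_{L^{d/(d-1)}(B_r)}$ have sum at most $C_r$. Moreover,

$$\int_{B_r}u_i\le Ca_i^{d/(d-1)}+2\int_{B_r}u_i(1-u_i).$$

After removal of the $k$ phases with the largest $a_i$, the remaining mass in $B_r$ is therefore at most $C_r(k^{-1/(d-1)}+\varepsilon)$. Compactness in $BV$ and a diagonal choice of labels, over integer $r$ and $k$, prove 1. From (8) we also obtain

$$\mathcal P(E,B_r)\le\liminf\int_{B_r}e_\varepsilon(u).\tag{9}$$

To prove 2., number the chambers $1,2,\dots$ and let $E'$ agree with $E$ outside a compact subset of $B_r$. We may assume that $\partial B_r$ carries no perimeter. Merge the chambers of $E'$ with labels above $k$ into the first one, which does not increase $\mathcal P$. Let $\tilde u$ be the maps given by (A) for this finite partition in $B_{r+\delta}$.

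Interpolating linearly between $\tilde u$ and $u$ in a shell of width $\varepsilon$ costs at most the integral of

$$C\big(e_\varepsilon(u)+e_\varepsilon(\tilde u)+|u-\tilde u|_1/\varepsilon\big)$$

over that shell. Choose the cheapest of the $\lfloor\delta/\varepsilon\rfloor$ such shells in $B_{r+\delta}\setminus B_r$. The data term contributes $O(\rho_p/R_p)$. Minimality and (9) give

$$\mathcal P(E,B_r)\le\mathcal P(E',B_{r+\delta})+\frac C\delta\Big|B_{r+\delta}\setminus\bigcup_{i\le k}E_i\Big| .$$

Letting $k\to\infty$ and then $\delta\to0$ proves 2.

For 3., approximate each $(E-x)/r_q$ by a suitably rescaled $u^p$ and apply 1. This yields a limit in $\mathcal M$, which we call a tangent at $x$. By 2., the interface of $E$ is stationary for area. The monotonicity formula shows that $|(z-x)\cdot\nu|^2|z-x|^{-d-1}$ is integrable over the interface near $x$, where $\nu$ is the normal. Hence the radial derivatives of the rescaled indicator functions tend to zero on annuli, and every tangent is a cone.

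It remains to show that cones in $\mathcal M$ have finitely many chambers. We use dimension reduction, as for the finiteness theorem of [14]. Argue by downward induction on the dimension of the space $S$ of translations that preserve all chambers. The case $S=\mathbb R^d$ is trivial.

Otherwise, let $y\in S^\perp$ be a unit vector. A tangent at $y$ is invariant under $S+\mathbb Ry$, so it has finitely many chambers. By (E), the cone has finitely many chambers near $y$. Compactness of the unit sphere of $S^\perp$, homogeneity and invariance under $S$ complete the induction. □

**Theorem 5.3.** *Let $d\in\{2,3\}$.*

1. *There is $\theta=\theta(d)>0$ such that, for every $n$ and every $R\ge1/\theta$, each minimizer in $B_R$ with $g\ge0$ and $|g|_1\le1/R$ satisfies $K(B_{\theta R})\le d+1$.*
2. *For every $R$ there is a minimizer in $B_R$, with $g=0$ and $n=d+1$, such that $N(0)=d+1$.*

*Proof.* Suppose that 1. fails. Then there are $\theta_p\to0$, $R_p\ge1/\theta_p$ and minimizers $u^p$ with more than $d+1$ phases in $B_{\theta_pR_p}$. Put $\rho_p:=\sqrt{\theta_p}\,R_p$, and let $E\in\mathcal M$ be a limit of $u^p(\rho_p\,\cdot)$.

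By Lemma 5.2 and (B), a tangent of $E$ at $0$ has $k\le d+1$ chambers. Thus (E) applies in some ball $B_r$. For large $p$, at most $k$ phases of $u^p$ are present in $B_{\rho_pr/2}$. This ball contains $B_{\theta_pR_p}$, a contradiction.

For 2., let $b_1,\dots,b_{d+1}$ be the vertices of a regular simplex with center $0$ and edge length one. Consider the partition

$$C_i:=\{x\mid x\cdot b_i\ge x\cdot b_j\text{ for all }j\},$$

and let $\tilde u_\varepsilon$ be given by (A) in $B_2$. Let $u_\varepsilon$ minimize $\int_{B_2}e_\varepsilon$ among the $G$-valued maps that equal $\tilde u_\varepsilon$ outside $B_1$. As in (8) and (9), a subsequence converges to a partition $E$ that agrees with $C$ outside $B_1$ and satisfies $\mathcal P(E,B_2)\le\mathcal P(C,B_2)$.

We identify $E$ by the paired calibration of [11]. Let $\nu_{ij}$ be the normal of the interface between $E_i$ and $E_j$, pointing into $E_i$. Then

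$$\sum_ib_i\cdot D\mathbb 1_{E_i}(B_2)=\sum_{i<j}\int_{B_2\cap\partial^*E_i\cap\partial^*E_j}(b_i-b_j)\cdot\nu_{ij}\,d\mathcal H^{d-1}\le\frac2\pi\mathcal P(E,B_2).$$

The left-hand side is the same for $E$ and $C$, and equality holds for $C$. Hence $\nu_{ij}=b_i-b_j$ almost everywhere. After extending $E$ by $C$, it follows that $\mathbb 1_{E_i}$ is nondecreasing in every direction $z\in C_i$.

Take a long vector $z\in C_i$ with $z\cdot(b_i-b_j)=0$. For almost every $x\in E_i\cap B_1$ we obtain $x+z\in C_i$, and so $x\cdot(b_i-b_j)\ge0$. Thus $E=C$.

By Lemma 5.1, the $i$-th component of $u_\varepsilon$ vanishes on any given compact subset of $B_1\setminus C_i$ once $\varepsilon$ is small. Since $x\cdot b_i\ge c|x|$ on $C_i$, the field $\sum_i(u_\varepsilon)_ib_i$ points outward on $\partial B_{1/2}$. It therefore has a zero $x_\varepsilon\in B_{1/2}$, at which all components equal $1/(d+1)$. The map $u_\varepsilon(x_\varepsilon+\varepsilon\,\cdot)$ is a minimizer in $B_{1/(2\varepsilon)}$, which proves 2. □

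## 6 Applications to Classification and Inpainting

Up to an additive constant, both data terms in [1] have the form

$$J(u)=\int_\Omega\kappa|u|^2-2f\cdot u\,dx,\qquad\kappa\ge0,\quad f_i\ge0 .$$

For labeled data classification, $\kappa=0$ and $2f_i$ is the sum of the normalized indicator functions of the balls around the data points of class $i$. For inpainting, $\kappa=1$ and $f$ is the given $G$-valued image. The computations in [1] are performed on the unit square. On such domains, our estimates hold up to the boundary.

**Corollary 6.1.** *Let $\Omega$ be a rectangular box, let $\varepsilon\kappa\le\zeta/2$, and suppose that $|f|_1\le\zeta A$ for some $A>0$.*

1. *Every local minimizer of (P) satisfies*
$$K(\Omega\cap B_\varepsilon(x))\le C\big(1+\ell(x)\big)\qquad(x\in\overline\Omega).$$
*Here $\ell(x)$ is the number of indices $i$ with $f_i\not\equiv0$ on $\Omega\cap B_{C\varepsilon}(x)$, and $C$ depends only on $d$ and an upper bound for $\varepsilon A$.*
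2. *If $d\in\{2,3\}$ and $\varepsilon\le\theta/(2A)$, then a global minimizer of (P) has at most $d+1$ phases in every ball of radius $\theta/(2A)$ centered in $\overline\Omega$.*

*Proof.* Extend $u$ and $f$ to $\mathbb R^d$ by even reflections. A competitor or variation for the extension restricts to an admissible one on each copy of $\Omega$, since (P) imposes no boundary condition. The extension of a local minimizer is therefore stationary with index zero. The extension of a global minimizer is a minimizer in every ball.

Put $a:=1-\varepsilon\kappa/\zeta\in[1/2,1]$ and measure lengths in units of $\varepsilon/\sqrt a$. Up to a positive factor and an additive constant, the objective becomes $F$ with $g=\varepsilon f/(\zeta a)$. Thus $|g|_1\le2\varepsilon A$. Theorem 4.1 gives 1., and Theorem 5.3 with $R=1/(2\varepsilon A)$ gives 2. □

## 7 Summary

The size of the inactive set of (P) is governed by local quantities and not by the total number of phases. Without data, the number of coexisting phases at a stationary point is comparable to $1/\max_iu_i$ and to one plus the local Morse index. Local minimizers therefore use a bounded number of phases per point, plus a multiple of the number of classes with data nearby. Under the assumptions of Corollary 6.1, global minimizers use at most three phases per point in the plane and four in space.

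The constants are not explicit, and the results concern the continuous problem rather than its discretization or the intermediate iterates of a solver. We do not know whether the bound $d+1$ in dimensions two and three also holds for local minimizers.

## References

[1] L. Adam, M. Hintermüller, and T. M. Surowiec. A semismooth Newton method with analytical path-following for the $H^1$-projection onto the Gibbs simplex. WIAS Preprint 2340, 2016.

[2] N. D. Alikakos and Z. Geng. On the triple junction problem without symmetry hypotheses. *Arch. Ration. Mech. Anal.*, 248, 2024.

[3] F. J. Almgren. Existence and regularity almost everywhere of solutions to elliptic variational problems with constraints. *Mem. Amer. Math. Soc.*, 4(165), 1976.

[4] S. Baldo. Minimal interface criterion for phase transitions in mixtures of Cahn-Hilliard fluids. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 7:67–90, 1990.

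[5] F. Bethuel. Asymptotics for two-dimensional vectorial Allen-Cahn systems. arXiv:2003.10189, 2020.

[6] L. Blank, H. Garcke, L. Sarbu, and V. Styles. Nonlocal Allen-Cahn systems: analysis and a primal-dual active set method. *IMA J. Numer. Anal.*, 33:1126–1155, 2013.

[7] A. Braides, S. Conti, and A. Garroni. Density of polyhedral partitions. *Calc. Var. Partial Differential Equations*, 56:28, 2017.

[8] L. A. Caffarelli and A. Córdoba. Uniform convergence of a singular perturbation problem. *Comm. Pure Appl. Math.*, 48:1–12, 1995.

[9] S. G. Kim, D. I. Kim, W. T. Kim, and Y. B. Park. Computer simulations of two-dimensional and three-dimensional ideal grain growth. *Phys. Rev. E*, 74:061605, 2006.

[10] T. Laux and K. Takasao. Convergence of a vector-valued Allen-Cahn system to Brakke's multiphase mean curvature flow. arXiv:2608.26842, 2026.

[11] G. Lawlor and F. Morgan. Paired calibrations applied to soap films, immiscible fluids, and surfaces or networks minimizing other norms. *Pacific J. Math.*, 166:55–83, 1994.

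[12] G. P. Leonardi. Infiltrations in immiscible fluids systems. *Proc. Roy. Soc. Edinburgh Sect. A*, 131:425–436, 2001.

[13] F. Maggi. *Sets of Finite Perimeter and Geometric Variational Problems*. Cambridge University Press, 2012.

[14] U. Massari and I. Tamanini. On the finiteness of optimal partitions. *Ann. Univ. Ferrara Sez. VII*, 39:167–185, 1993.

[15] É. Sandier and P. Sternberg. Allen-Cahn solutions with triple junction structure at infinity. *Comm. Pure Appl. Math.*, 77, 2024.

[16] O. Savin and H. Yu. On the multiple membranes problem. arXiv:1801.05523, 2018.

[17] J. E. Taylor. The structure of singularities in soap-bubble-like and soap-film-like minimal surfaces. *Ann. of Math.*, 103:489–539, 1976.

[18] S. Vedantam and B. S. V. Patnaik. Efficient numerical algorithm for multiphase field simulations. *Phys. Rev. E*, 73:016703, 2006.
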